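# The sharp rate n^(−3/4) for one step proximal point schemes in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the steps of the one step proximal point scheme of Salisu, Kumam and Sriwongsa tend to zero when it is applied, with constant weights, to $m$ proper convex lower semicontinuous functions with a common minimizer. In every complete CAT(0) space the $n$-th step has length $O(n^{-3/4})$, which improves the known exponent $1/2$. For every $m\ge3$ and all positive weights, the exponent $3/4$ is optimal. This holds already for projections onto three convex sets, and for the worst case over ten-dimensional Hadamard manifolds. In contrast, the optimal exponent is $1$ in Hilbert spaces and for $m\le2$. For $m\geq 3$, a positive nonincreasing sequence $\{a_n\}$ bounds the step lengths of some such problem from below if and only if $\sum\sqrt n\,a_n^2<\infty$.

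**Keywords:** asymptotic regularity; billiard trajectory; CAT(0) space; Hadamard manifold; lower bound; proximal point algorithm

**Mathematics Subject Classification:** 47H09, 47J25, 53C23, 65K10, 90C25

## 1. Introduction

Let $(X,d)$ be a complete CAT(0) space and let $g_1,\dots,g_m:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Consider the problem of finding a point of

$$\Gamma:=\bigcap_{j=1}^m\operatorname{argmin}g_j,\qquad\text{assuming }\Gamma\neq\emptyset.\tag{1.1}$$

For indicator functions this is the convex feasibility problem. Fix $\mu>0$ and put

$$J_jx:=\operatorname*{argmin}_{y\in X}\{2\mu g_j(y)+d^2(x,y)\},\qquad J_0x:=x.$$

For $j\ge1$, the map $J_j$ is the $\mu$-resolvent of the monotone vector field $\partial g_j$ of Chaipunya et al. [9].

In 2022, Salisu et al. [16] proposed to evaluate all resolvents at the current point and to merge the results by nested geodesic convex combinations. With constant weights, their scheme is

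$$v_{n+1}=Tv_n:=\bigoplus_{j=0}^m\gamma_jJ_jv_n,\qquad \gamma_j>0,\quad\sum_{j=0}^m\gamma_j=1.\tag{1.2}$$

They proved that $\{v_n\}$ $\Delta$-converges to a point of $\Gamma$ [16, Corollary 4.1]. In their numerical example, they measured efficiency by the number of iterations needed to bring

$$E_n:=d(v_n,v_{n+1})$$

below a tolerance. They stated no rate, but their proof gives $\sum E_n^2<\infty$ for (1.2), and hence $E_n=o(n^{-1/2})$.

The exponent $1/2$ also appears in the quantitative literature on CAT(0) spaces. Ariza-Ruiz et al. [2] obtained it for firmly nonexpansive mappings. Nicolae [14] obtained it for a parallel projection scheme, and this is the closest earlier upper bound. Sipoș [17] treated convex combinations of two firmly nonexpansive mappings which need not have a common fixed point. We know of no better exponent for (1.2) with general $m$, unless regularity assumptions are added.

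Hilbert spaces behave better. There $T$ is itself a proximal map by a theorem of Moreau [13], so $E_n=O(1/n)$ by the work of Brézis and Lions [6]. It is natural to ask whether the analysis of (1.2) in CAT(0) spaces can be improved to the same order.

A related failure of Hilbert space behaviour was found by Lytchak and Petrunin [12]. They showed that a cyclic product of three projections can rotate a disc isometrically, so that it is not asymptotically regular. Their sets have no common point, and their result gives no lower bound for (1.1).

In this paper we show that the correct exponent is neither $1/2$ nor $1$. Writing $R:=d(v_1,\Gamma)$, we prove that

$$E_n\le5\gamma_m^{-1/4}R\,n^{-3/4},$$

and that the order $n^{-3/4}$ is optimal whenever $m\ge3$. The idea of making projections produce a rotation comes from [12]. We realize it with the gluing of Euclidean spaces that Burago et al. [8] introduced to study billiards; see also [1]. The new ingredient is a system of five slightly tilted mirrors. It keeps the iterates close to a circle of radius of order $N^{-1/4}$ for $N$ steps, although the sets intersect.

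Section 2 collects known facts. Section 3 contains the upper and lower bounds. Section 4 applies them to the stopping rule and explains why constant weights and subdifferentials are assumed.

## 2. Preliminaries

Unless another source is given, the facts below can be found in [3, 7].

We write $(1-t)x\oplus ty$ for the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. In a CAT(0) space,

$$d^2((1-t)x\oplus ty,q)\le(1-t)d^2(x,q)+td^2(y,q)-t(1-t)d^2(x,y).\tag{2.1}$$

Let $\beta_k:=\gamma_0+\dots+\gamma_k$. The nested combination in (1.2) means that $T=W_m$, where

$$W_0x:=x,\qquad W_kx:=\frac{\beta_{k-1}}{\beta_k}W_{k-1}x\oplus\frac{\gamma_k}{\beta_k}J_kx.$$

Repeated use of (2.1) gives

$$d^2(Tx,q)\le\sum_{j=0}^m\gamma_jd^2(J_jx,q).\tag{2.2}$$

The resolvents are nonexpansive and the metric is jointly convex. Hence every $W_k$ is nonexpansive, and $\{E_n\}$ is nonincreasing.

The quasilinearization of Berg and Nikolaev [4] is

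$$\langle\overrightarrow{xy},\overrightarrow{uw}\rangle:=\tfrac12\left(d^2(x,w)+d^2(y,u)-d^2(x,u)-d^2(y,w)\right).$$

It satisfies $\langle\overrightarrow{xy},\overrightarrow{uw}\rangle+\langle\overrightarrow{yz},\overrightarrow{uw}\rangle=\langle\overrightarrow{xz},\overrightarrow{uw}\rangle$ and

$$\langle\overrightarrow{xy},\overrightarrow{uw}\rangle\le d(x,y)\,d(u,w).\tag{2.3}$$

**Lemma 2.1.** [3] *Let $J$ be the $\mu$-resolvent of a proper convex lower semicontinuous function $g$. Then, for all $x,y\in X$,*

$$2\mu g(Jx)+d^2(x,Jx)+d^2(Jx,y)\le2\mu g(y)+d^2(x,y).\tag{2.4}$$

Adding (2.4) for the pairs $(x,Jy)$ and $(y,Jx)$ gives

$$d^2(Jx,Jy)\le\langle\overrightarrow{xy},\overrightarrow{JxJy}\rangle.\tag{2.5}$$

If $g$ is the indicator function of a closed convex set $C$, then $J$ is the metric projection $P_C$.

**Lemma 2.2.** [3] *Let $Q(y)=\sum_jt_jd^2(y,x_j)$ be a finite sum with $t_j>0$ and $\sum_jt_j=1$. Then $Q$ has a unique minimizer $\bar x$, called the barycenter, and $Q(y)\ge Q(\bar x)+d^2(y,\bar x)$ for all $y$. For two points, $\bar x=t_1x_1\oplus t_2x_2$.*

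**Lemma 2.3.** (Reshetnyak; see [7, Theorem II.11.1].) *Two complete CAT(0) spaces glued along isometric copies of a nonempty closed convex set $H$ form a complete CAT(0) space. Both pieces embed isometrically. For $x,y$ in different pieces, $d(x,y)=\inf_{h\in H}\{d(x,h)+d(h,y)\}$.*

**Lemma 2.4.** *Let $(M,\mathsf g)$ be a Hadamard manifold.*

*(i)* [10] *The sum of a continuous convex function and a smooth function with positive definite Hessian can be approximated uniformly on $M$ by smooth convex functions.*

*(ii)* [5] *If $f:M\to(0,\infty)$ is smooth and convex, then $(M\times\mathbb R,\ \mathsf g+f^2dt^2)$ is a Hadamard manifold.*

## 3. Main results

Throughout this section, (1.1) is assumed, $\{v_n\}$ is generated by (1.2), and $R=d(v_1,\Gamma)$. We normalize $\min g_j=0$ and put

$$e_j(x):=\min_y\{2\mu g_j(y)+d^2(x,y)\},\qquad\Phi:=\sum_{j=1}^m\gamma_je_j.$$

**Theorem 3.1.** *In every complete CAT(0) space and for every $m\ge1$,*

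$$\sum_{n=1}^\infty\sqrt n\,E_n^2\le\frac{16R^2}{\sqrt{\gamma_m}}\qquad\text{and}\qquad E_n\le\frac{5R}{\gamma_m^{1/4}\,n^{3/4}}\quad(n\ge1).$$

*Proof.* We show that the orbit moves away from $v_n$ at most like the square root of the elapsed time, and that it is nearly straight while its speed is nearly constant. The second property is a quantitative relative of a theorem of Reich and Shafrir [15].

*Step 1: the orbit spreads slowly.* For $p\in\Gamma$, (2.4) gives $d^2(J_jx,p)\le d^2(x,p)-e_j(x)$. By (2.2), $d^2(Tx,p)\le d^2(x,p)-\Phi(x)$. Therefore

$$\sum_{n=1}^\infty\Phi(v_n)\le R^2.\tag{3.1}$$

Now let $x,q\in X$ and $J=J_j$ with $j\ge1$. By (2.3),

$$d^2(x,Jq)+d^2(q,Jx)\le d^2(x,Jx)+d^2(Jx,Jq)+d^2(q,Jq)+d^2(x,q).$$

By (2.4), the first two terms on the right sum to at most $2\mu g_j(Jq)+d^2(x,Jq)$. Thus $d^2(Jx,q)\le d^2(x,q)+e_j(q)$, and (2.2) gives $d^2(Tx,q)\le d^2(x,q)+\Phi(q)$. Iterating with $q=v_n$, we get

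$$d^2(v_{n+k},v_n)\le k\,\Phi(v_n)\qquad(n,k\ge1).\tag{3.2}$$

In particular, $\sum E_n^2\le R^2$.

*Step 2: the orbit turns slowly.* Put

$$t:=\gamma_m,\qquad D_n:=E_n^2-E_{n+1}^2,\qquad h_n:=d\left(v_{n+1},\tfrac12v_n\oplus\tfrac12v_{n+2}\right).$$

We claim that

$$h_n^2\le\frac{D_n}{2t}.\tag{3.3}$$

Write $x,y,z$ for $v_n,v_{n+1},v_{n+2}$, and let $a=E_n$, $b=E_{n+1}$, $W=W_{m-1}$ and $J=J_m$. Then $y=(1-t)Wx\oplus tJx$ and $z=(1-t)Wy\oplus tJy$. Apply Lemma 2.2 to each of these two barycenters, with the other as test point. Adding the results gives (compare [17, Proposition 2.3])

$$b^2\le(1-t)\langle\overrightarrow{yz},\overrightarrow{WxWy}\rangle+t\langle\overrightarrow{yz},\overrightarrow{JxJy}\rangle\le(1-t)ab+t\langle\overrightarrow{yz},\overrightarrow{JxJy}\rangle.$$

With $\rho=d(Jx,Jy)$, this inequality, (2.5) and (2.3) yield

$$\rho^2+ab-\frac{b(a-b)}t\le\langle\overrightarrow{xz},\overrightarrow{JxJy}\rangle\le\rho\,d(x,z)\le\rho^2+\tfrac14d^2(x,z).$$

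Hence, by (2.1),

$$h_n^2\le\frac{a^2+b^2}2-\frac{d^2(x,z)}4\le\frac{(a-b)^2}2+\frac{b(a-b)}t\le\frac{a^2-b^2}{2t}.$$

This proves (3.3).

*Step 3: comparison of the two estimates.* Fix $n,k\ge1$ and put $u_i=d(v_n,v_{n+i})$. Convexity of the distance gives $u_{i+1}\le\frac12(u_i+u_{i+2})+h_{n+i}$. Since $u_1-u_0=E_n$, it follows that

$$u_{i+1}-u_i\ge E_n-2\sum_{l=n}^{n+k-2}h_l\qquad(0\le i<k).$$

Sum over $i$, and use (3.2), (3.3) and the Cauchy–Schwarz inequality. We obtain

$$kE_n\le\sqrt{k\Phi(v_n)}+k\Big(\frac{2(k-1)}t\sum_{l=n}^{n+k-2}D_l\Big)^{1/2},$$

and so

$$kE_n^2\le2\Phi(v_n)+\frac{4k(k-1)}t\sum_{l=n}^{n+k-2}D_l.\tag{3.4}$$

Fix $K\in\mathbb N$ and let $k_n:=\min\{K,\lceil\sqrt{tn}/4\rceil\}$. This sequence is nondecreasing and satisfies $k_n+k_{l+1-n}\ge k_l$ for $1\le n\le l$. Thus $\sum_{n\le l}k_n\ge lk_l/2$. By Step 1, the quantity

$$S:=\sum_nk_nE_n^2=\sum_lD_l\sum_{n\le l}k_n$$

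is finite. Sum (3.4) over $n$ with $k=k_n$. A given $D_l$ can occur only when $l+2-k_l\le n\le l$. Its total coefficient is therefore at most

$$\frac4t\,k_l(k_l-1)^2\le\frac{lk_l}4\le\frac12\sum_{n\le l}k_n.$$

Together with (3.1), this gives $S\le2R^2+S/2$, that is, $S\le4R^2$. Letting $K\to\infty$ proves the first assertion. The second follows because $\{E_n\}$ is nonincreasing and $\sum_{l\le n}\sqrt l\ge\frac23n^{3/2}$. ∎

Before proving optimality, we record when the classical descent argument gives more. The Hilbert space case of the next statement is known [6, 13].

**Proposition 3.2.** *If $m\le2$, or if $X$ is a Hilbert space, then $\sum_n nE_n^2\le R^2$ and $E_n\le\sqrt2R/n$. The same bounds hold for all $m$ and $X$ if $Tx$ is replaced by the barycenter of $J_0x,\dots,J_mx$ with weights $\gamma_0,\dots,\gamma_m$.*

*Proof.* Fix $x$ and put $Q(y)=\sum_{j=1}^m\gamma_jd^2(y,J_jx)$. The definition of $e_j$ gives $\Phi(y)-\Phi(x)\le Q(y)-Q(x)$. We find a function $\tilde Q$ as in Lemma 2.2, with barycenter $Tx$, such that

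$$Q(y)-Q(x)\le\tilde Q(y)-\tilde Q(x)\qquad(y\in X).$$

Suppose first that $Tx$ is the barycenter of $J_0x,\dots,J_mx$. This includes Hilbert spaces and the case $m=1$. Then we take $\tilde Q=Q+\gamma_0d^2(\cdot,x)$.

For (1.2) with $m=2$, the triangle inequality and convexity of the square give

$$d^2(y,J_1x)\le\frac{\beta_1}{\gamma_1}d^2(y,W_1x)+\frac{\beta_1}{\gamma_0}d^2(W_1x,J_1x),$$

with equality at $y=x$. So we take $\tilde Q=\beta_1d^2(\cdot,W_1x)+\gamma_2d^2(\cdot,J_2x)$.

In both cases, Lemma 2.2 gives $\Phi(v_{n+1})\le\Phi(v_n)-E_n^2$. Hence $\sum_{l\ge n}E_l^2\le\Phi(v_n)$. The barycentric map also satisfies (2.2) and is nonexpansive [3]. Thus (3.1) and the monotonicity of $\{E_n\}$ hold in every case, and summing over $n$ finishes the proof. ∎

**Theorem 3.3.** *Let $m\ge3$ and fix positive weights $\gamma_0,\dots,\gamma_m$ with sum $1$. There is $c>0$, depending only on the weights, with the following property. For every $N\in\mathbb N$ there are a complete CAT(0) space $X$ glued from six copies of $\mathbb R^5$, closed convex sets $C_1,\dots,C_m$ with a common point $o$, and a point $v_1$ with $d(v_1,o)<1$, such that (1.2) with $J_j=P_{C_j}$ satisfies*

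$$E_N\ge cN^{-3/4}.$$

*Proof.* If $C_3=\dots=C_m$, then $Tx=\beta_2W_2x\oplus(1-\beta_2)P_{C_3}x$. So it suffices to treat $m=3$.

*Step 1: the space and the sets.* Let $V=\mathbb R^2\times\mathbb C\times\mathbb R$, with points $q=(z,\zeta,s)$. A dot denotes the usual real inner product of $\mathbb R^2$ or $\mathbb C$. For $\varepsilon>0$, give $V$ the inner product

$$\langle q,q'\rangle:=\varepsilon\,z\cdot z'+\varepsilon^2\,\zeta\cdot\zeta'+ss'\tag{3.5}$$

and the corresponding norm $\|\cdot\|$.

Put $\omega=e^{\mathrm i\pi/6}$ and $b=-1+3\mathrm i$. The points $p_k:=\omega^k-1$, $0\le k\le6$, are consecutive vertices of a regular dodecagon, with $p_0=0$ and $p_6=-2$. Define $p_7$ and $p_8$ by

$$\gamma_1p_7+\gamma_2p_6=\beta_2b=-\gamma_3p_8.\tag{3.6}$$

Since $b\notin\mathbb R$, the points $p_7,p_8$ are linearly independent over $\mathbb R$. Define the unit vectors

$$\nu_k:=-\omega^k\quad(1\le k\le5),\qquad\nu_6:=\frac{p_5-p_6}{|p_5-p_6|},\qquad\nu_k:=-\frac{p_k}{|p_k|}\quad(k=7,8).$$

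Let $\alpha_1,\dots,\alpha_5\in\mathbb R^2$ be the rows of the matrix $A$ given by

$$A^{\mathsf T}=\begin{pmatrix}1&-1&-1&1&0\\0&1&-1&-1&1\end{pmatrix},$$

and let $\alpha_6=\alpha_7=\alpha_8=0$. For $1\le k\le8$, put

$$\ell_k(q):=\alpha_k\cdot z+\nu_k\cdot(\zeta-sp_k),\qquad H_k:=\{q:\ell_k(q)\le0\}.$$

These half-spaces do not depend on $\varepsilon$. The vector $\xi_k:=(\varepsilon\alpha_k,\ \nu_k,\ -\varepsilon^2\,\nu_k\cdot p_k)$ satisfies $\langle\xi_k,q\rangle=\varepsilon^2\ell_k(q)$. So the orthogonal projection onto $\ker\ell_k$ and the reflection in $\ker \ell_k$ are

$$\pi_kq=q-\frac{\ell_k(q)}{\ell_k(\xi_k)}\xi_k,\qquad\rho_kq=q-\frac{2\ell_k(q)}{\ell_k(\xi_k)}\xi_k.\tag{3.7}$$

Here $\ell_k(\xi_k)=1+\varepsilon|\alpha_k|^2+\varepsilon^2(\nu_k\cdot p_k)^2$. The linear maps (3.7) therefore extend smoothly to $\varepsilon=0$, where they change only the coordinate $\zeta$.

Take six copies $\iota_0V,\dots,\iota_5V$ of the Euclidean space $V$. For $k=1,\dots,5$ in turn, identify $\iota_{k-1}q$ with $\iota_kq$ for all $q\in H_k$. By Lemma 2.3, the resulting space $X$ is a complete CAT(0) space, and

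$$d(\iota_ix,\iota_ky)=\inf_{h\in H_k}\{d(\iota_ix,\iota_{k-1}h)+\|h-y\|\}\qquad(i<k).\tag{3.8}$$

In particular, $d(\iota_ix,\iota_ky)\ge\|x-y\|$. Define

$$C_1:=\iota_0H_7,\qquad C_2:=\iota_5H_6,\qquad C_3:=\iota_0H_8.$$

These closed convex sets contain the point $o:=\iota_0(0)=\dots=\iota_5(0)$.

*Step 2: the iteration is locally linear.* Let $q_*=(0,0,1)$. We claim that there is $r\in(0,1)$, depending only on the weights, such that

$$T\iota_0q=\iota_0L_\varepsilon q,\qquad L_\varepsilon:=\gamma_0I+\gamma_1\pi_7+\gamma_2\pi_6\rho_5\cdots\rho_1+\gamma_3\pi_8,\tag{3.9}$$

whenever $0<\varepsilon\le r$ and $q\in U:=\{|z|\le r,\ |\zeta|\le r,\ |s-1|\le r\}$.

We first construct a billiard trajectory from $q$ to $H_6$. Let $u_5:=-\xi_6$ and $u_{k-1}:=\rho_ku_k$ for $k=5,\dots,1$. Let $y_0:=q$ and

$$y_k:=y_{k-1}+t_ku_{k-1},\qquad t_k:=-\frac{\ell_k(y_{k-1})}{\ell_k(u_{k-1})}\qquad(1\le k\le6),$$

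so that $\ell_k(y_k)=0$. Also put

$$q':=\frac{\gamma_0q+\gamma_1\pi_7q}{\beta_1},\qquad q'':=\frac{\beta_1q'+\gamma_2y_6}{\beta_2}.$$

Evaluate these quantities at $(\varepsilon,q)=(0,q_*)$. The sides of a regular polygon obey the reflection law at the tangents to its circumscribed circle. Hence

$$u_{k-1}=\Big(0,\frac{p_k-p_{k-1}}{|p_k-p_{k-1}|},0\Big),\qquad y_k=(0,p_k,1),\qquad t_k=2\sin\frac\pi{12}.$$

The denominators are $\ell_k(u_{k-1})=-\sin(\pi/12)$ for $k\le5$, and $\ell_6(u_5)=-1$. For $k=7,8$ we have $\ell_k(q_*)=|p_k|$ and $\pi_kq_*=(0,p_k,1)$. By (3.6), $q''=(0,b,1)$, and so $\ell_k(q'')=1-3\sin(k\pi/6)\le-\frac12$ for $k\le5$.

By continuity, we can choose $r$ so that, for $0\le\varepsilon\le r$ and $q\in U$,

$$t_k>0>\ell_k(u_{k-1})\ \ (k\le6),\qquad\ell_k(q'')<0\ \ (k\le5),\qquad\ell_7(q),\ \ell_8(q)>0.\tag{3.10}$$

For $k\le5$, the reflection $\rho_k$ maps the line $y_{k-1}+\mathbb Ru_{k-1}$ onto $y_k+\mathbb Ru_k$. Thus $\rho_5\cdots\rho_1q\in y_6+\mathbb R\xi_6$, and

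$$y_6=\pi_6\rho_5\cdots\rho_1q.$$

Now let $\varepsilon>0$. All the $u_k$ have the same norm. By (3.10), $u_k-u_{k-1}=\tau_k\xi_k$ with $\tau_k>0$ for $k\le5$. Put $\tau_6=1$. For $h_0=q$ and arbitrary $h_k\in H_k$, $1\le k\le6$, summation by parts gives

$$\begin{aligned}\|u_0\|\sum_{k=1}^6\|h_k-h_{k-1}\|&\ge\sum_{k=1}^6\langle u_{k-1},h_k-h_{k-1}\rangle\\&=-\langle u_0,q\rangle-\varepsilon^2\sum_{k=1}^6\tau_k\ell_k(h_k)\ \ge\ -\langle u_0,q\rangle.\end{aligned}$$

Both inequalities are equalities for $h_k=y_k$. In view of (3.8), this proves that $P_{C_2}\iota_0q=\iota_5y_6$.

By (3.10), we also have $P_{C_1}\iota_0q=\iota_0\pi_7q$ and $P_{C_3}\iota_0q=\iota_0\pi_8q$. In particular, $W_1\iota_0q=\iota_0q'$.

Finally, $q''\in H_1\cap\dots\cap H_5$, so $\iota_0q''=\iota_5q''$. The path $\iota_0[q',q'']\cup\iota_5[q'',y_6]$ has length $\|q'-y_6\|$, and is therefore the geodesic from $\iota_0q'$ to $\iota_5y_6$. Hence $W_2\iota_0q=\iota_0q''$. The last convex combination takes place inside $\iota_0V$, and (3.9) follows.

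*Step 3: expansion of $L_\varepsilon$.* Write $L_\varepsilon q=(z^+,\zeta^+,s^+)$, and let $z^\perp$ be $z$ rotated through $\pi/2$. We show that, uniformly for $q\in U$ and $0<\varepsilon\le r$,

$$z^+=z+\varepsilon\theta z^\perp+O(\varepsilon|\zeta|+\varepsilon^2),\qquad\zeta^+=G\zeta+O(\varepsilon),\qquad s^+=s+O(\varepsilon^2).\tag{3.11}$$

Here $\theta:=2\gamma_2(1+2\sqrt3)$, and $G$ is a real linear map of $\mathbb C$, independent of $\varepsilon$, with operator norm less than $1$.

Each map in (3.7) subtracts a multiple of $\xi_k$. Let $\lambda(q)\in\mathbb R^5$ list the multiples subtracted by the successive reflections in $\rho_5\cdots\rho_1q$ when $\varepsilon=0$. The form of the vectors $\xi_k$ gives

$$z^+=z-\varepsilon\gamma_2A^{\mathsf T}\lambda(q)+O(\varepsilon^2),\qquad s^+=s+O(\varepsilon^2).$$

Moreover, $\zeta^+$ is within $O(\varepsilon)$ of the $\zeta$-coordinate of $L_0q$.

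By (3.7), $\lambda_k=2\ell_k(q)-2\sum_{j<k}(\nu_j\cdot\nu_k)\lambda_j$. In matrix form,

$$\Lambda\lambda(q)=2\big(\ell_k(q)\big)_{k=1}^5,\qquad\Lambda=\begin{pmatrix}1&0&0&0&0\\\sqrt3&1&0&0&0\\1&\sqrt3&1&0&0\\0&1&\sqrt3&1&0\\-1&0&1&\sqrt3&1\end{pmatrix}.$$

Since $\lambda$ and $L_0$ are linear, it suffices to compute them in three cases.

(a) Let $q=(z,0,0)$. Put $\sigma=1+\sqrt3$ and

$$B^{\mathsf T}=\begin{pmatrix}1&-\sigma&\sigma&-1&0\\0&1&-\sigma&\sigma&-1\end{pmatrix}.$$

Multiplication gives

$$\Lambda B=A,\qquad A^{\mathsf T}B=(2\sigma-1)\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Hence $\lambda(q)=2Bz$ and $-\gamma_2A^{\mathsf T}\lambda(q)=\theta z^\perp$. Furthermore,

$$1-\sigma\omega+\sigma\omega^2-\omega^3=(1-\omega)(1-\sqrt3\,\omega+\omega^2)=0,$$

so $\sum_{k\le5}\lambda_k\nu_k=0$. Thus $\rho_5\cdots\rho_1q=q$ at $\varepsilon=0$. Since $\ell_6,\ell_7,\ell_8$ vanish at $q$, we get $L_0q=q$.

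(b) Let $q=q_*$. Then

$$\big(2\ell_k(q_*)\big)_{k=1}^5=\big(2-2\cos(k\pi/6)\big)_{k=1}^5=(2-\sqrt3,\ 1,\ 2,\ 3,\ 2+\sqrt3).$$

The solution of the system is $\lambda(q_*)=(2-\sqrt3)(1,2,3,4,5)$, and therefore $A^{\mathsf T}\lambda(q_*)=0$. By Step 2 and (3.6),

$$L_0q_*=(0,\ \gamma_1p_7+\gamma_2p_6+\gamma_3p_8,\ 1)=q_*.$$

(c) Let $q=(0,\zeta,0)$. Then $\lambda(q)=O(|\zeta|)$ and $L_0q=(0,G\zeta,0)$, where $G$ is a convex combination, with positive weights, of four linear maps of norm at most $1$. Two of them are the orthogonal projections with kernels $\mathbb R\nu_7$ and $\mathbb R\nu_8$. These lines are distinct, so at least one of the two projections shortens any given $\zeta\ne0$. Hence $G$ has norm less than $1$.

Cases (a)–(c) prove (3.11).

*Step 4: the orbit.* Let $q_1=(z_1,0,1)$ with $|z_1|=r/2$. Put $q_{n+1}=L_\varepsilon q_n$ and write $q_n=(z_n,\zeta_n,s_n)$.

Suppose that $q_1,\dots,q_n\in U$. The middle relation in (3.11) and a geometric series give $\zeta_l=O(\varepsilon)$ for $l\le n+1$, uniformly in $n$. Note also that $|z+\varepsilon\theta z^\perp|=|z|\sqrt{1+\varepsilon^2\theta^2}$. So there is $\kappa>0$, depending only on the weights, such that for $l\le n$,

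$$\begin{gathered}|\zeta_{l+1}|\le\kappa\varepsilon,\qquad|s_{l+1}-s_l|\le\kappa\varepsilon^2,\\ \big||z_{l+1}|-|z_l|\big|\le\kappa\varepsilon^2,\qquad|z_{l+1}-z_l-\varepsilon\theta z_l^\perp|\le\kappa\varepsilon^2.\end{gathered}\tag{3.12}$$

Choose $\varepsilon_1\in(0,r]$ with $\kappa\varepsilon_1\le\min\{r/4,\theta r/8\}$, and set $\varepsilon=\varepsilon_1N^{-1/2}$. Then $\kappa N\varepsilon^2\le r/4$. By induction, (3.12) shows that $q_n\in U$ and $r/4\le|z_n|\le3r/4$ for all $n\le N+1$.

By (3.9), the sequence starting at $v_1=\iota_0q_1$ satisfies $v_n=\iota_0q_n$ for these $n$. From (3.5) and (3.12),

$$E_N\ge\sqrt\varepsilon\,|z_{N+1}-z_N|\ge\sqrt\varepsilon\Big(\frac{\varepsilon\theta r}4-\kappa\varepsilon^2\Big)\ge\frac{\theta r\varepsilon_1^{3/2}}8\,N^{-3/4}.$$

Finally, $d(v_1,o)=\|q_1\|<2$. Halving the metric proves the theorem with $c=\theta r\varepsilon_1^{3/2}/16$. ∎

The singularities of this space are not essential.

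**Theorem 3.4.** *Theorem 3.3 remains true, with $c/2$ in place of $c$, if $X$ is instead required to be a smooth Hadamard manifold of dimension $10$, depending on $N$.*

*Proof.* Again we may take $m=3$. Fix $N$ and the corresponding example $X$. We include the final rescaling in the norm of $V$.

*Step 1: approximation of the space.* We construct Hadamard manifolds $M_l$, $l\in\mathbb N$, and distance preserving maps $\iota_0^l,\dots,\iota_5^l:V\to M_l$ such that

$$d(\iota_i^lx,\iota_k^ly)\to d(\iota_ix,\iota_ky)\qquad(l\to\infty)\tag{3.13}$$

for all $i,k,x,y$. These functions are $1$-Lipschitz in $x$ and in $y$, so the convergence is automatically uniform on bounded sets.

Start with $M_l=V$ and $\iota_0^l=I$. Suppose that $\iota_0^l,\dots,\iota_{k-1}^l$ have been constructed and satisfy (3.13). By Lemma 2.4(i), there is a smooth convex function $f_l$ on $M_l$ within $1/l$ of

$$l\,d(\cdot,\iota_{k-1}^lH_k)+\frac{2+d^2(\cdot,\iota_{k-1}^l(0))}l.$$

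Then $f_l>l\,d(\cdot,\iota_{k-1}^lH_k)$, and $f_l(\iota_{k-1}^lh)\le(3+\|h\|^2)/l$ for $h\in H_k$.

Pass to the Hadamard manifold $M_l\times\mathbb R$ given by Lemma 2.4(ii) with $f=f_l$. Its projection to $M_l$ is $1$-Lipschitz, so each slice $M_l\times\{t\}$ is an isometric copy of $M_l$. Identify $M_l$ with the slice $t=0$, and put $\iota_k^ly:=(\iota_{k-1}^ly,1)$.

Let $i<k$ and $\delta_l:=d(\iota_i^lx,\iota_k^ly)$. Changing slices above a point $h\in H_k$ gives

$$\delta_l\le d(\iota_i^lx,\iota_{k-1}^lh)+\frac{3+\|h\|^2}l+\|h-y\|.$$

By (3.8), $\limsup\delta_l\le d(\iota_ix,\iota_ky)$.

Conversely, the geodesic of length $\delta_l$ runs from $t=0$ to $t=1$, so it contains a point where $f_l\le\delta_l$. The projection of this point to $M_l$ lies within $\delta_l/l$ of some $\iota_{k-1}^lh_l$ with $h_l\in H_k$. Therefore

$$(1+2/l)\,\delta_l\ge d(\iota_i^lx,\iota_{k-1}^lh_l)+\|h_l-y\|.$$

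In particular, $\{h_l\}$ is bounded. The induction hypothesis and (3.8) now give $\liminf\delta_l\ge d(\iota_ix,\iota_ky)$. After five such extensions, (3.13) holds and $\dim M_l=10$.

*Step 2: approximation of the orbit.* Put $C_1^l=\iota_0^lH_7$ and $C_3^l=\iota_0^lH_8$. Let $C_2^l$ be the closed neighbourhood of $\iota_5^lH_6$ of radius $d(\iota_0^l(0),\iota_5^l(0))$. This radius tends to $0$. The three sets are closed and convex, and they contain $o^l:=\iota_0^l(0)$.

For $x^l\in M_l$ and $x=\iota_iq\in X$, write $x^l\to x$ if $d(x^l,\iota_i^lq)\to0$. By (3.13), this does not depend on the representation of $x$, and distances pass to the limit.

Let $x^l\to x$. Uniform convergence on bounded sets gives $d(x^l,C_j^l)\to d(x,C_j)$. Choose $w^l\in C_j^l$ with $w^l\to P_{C_j}x$. By (2.4),

$$d^2(P_{C_j^l}x^l,w^l)\le d^2(x^l,w^l)-d^2(x^l,C_j^l)\to0.$$

So projections pass to the limit.

Next, suppose that also $y^l\to y$, and choose $w^l\to(1-t)x\oplus ty$. The right side of (2.1), evaluated at $x^l,y^l,w^l$, tends to $0$. So convex combinations pass to the limit as well.

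Consequently, the orbits starting at $v_1^l=\iota_0^lq_1$ satisfy $v_n^l\to v_n$ for every $n$. For large $l$ we have $d(v_1^l,o^l)<1$ and $d(v_N^l,v_{N+1}^l)\ge\frac c2N^{-3/4}$. ∎

These examples depend on $N$. For a single orbit, the summability condition of Theorem 3.1 is the exact restriction.

**Corollary 3.5.** *Fix $m\ge3$ and the weights. Let $\{a_n\}$ be positive and nonincreasing. The following are equivalent.*

*(i) There are a problem (1.1) in a complete CAT(0) space and a starting point such that $E_n\ge a_n$ for all $n$.*

*(ii) $\sum_n\sqrt n\,a_n^2<\infty$.*

*If (ii) holds, the space can be chosen compact and the $g_j$ can be chosen to be indicator functions.*

*Proof.* Theorem 3.1 shows that (i) implies (ii).

Assume (ii), and put $R_k=c^{-1}2^{3(k+1)/4}a_{2^k}$ for $k\ge0$. For $k\ge1$,

$$\sum_{2^{k-1}<n\le2^k}\sqrt n\,a_n^2\ge2^{3(k-1)/2}a_{2^k}^2.$$

Hence $\sum R_k^2<\infty$.

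Take the example of Theorem 3.3 with $N=2^{k+1}$. Its closed unit ball about $o$ is compact, convex and invariant under each $P_{C_j}$. Restricting the space and the sets to this ball therefore does not change the orbit. Multiply the metric of the ball by $R_k$ and call the result $X_k$.

The product $\prod_kX_k$, with the metric $(\sum_kd_k^2)^{1/2}$, is a compact CAT(0) space. The products of the sets have a common point. Projections onto them and convex combinations act coordinatewise. Start from the point whose coordinates are the given starting points. For $2^k\le n<2^{k+1}$, we obtain

$$E_n\ge E_{2^{k+1}}\ge cR_k2^{-3(k+1)/4}=a_{2^k}\ge a_n.\qquad∎$$

**Remark 3.6.** In particular, a single feasibility problem in a compact CAT(0) space has $E_n\ge n^{-3/4}/\log(n+1)$ for every $n$. Compactness gives strong convergence [16, Corollary 3.2], but it does not improve the exponent.

## 4. Application and examples

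### 4.1. Cost of the stopping rule

Suppose that (1.2) is stopped at the first $n$ with $E_n<\eta$, as in [16, Section 4.4].

**Corollary 4.1.** *For problems (1.1) with $d(v_1,\Gamma)\le1$, the stopping index is at most $1+\gamma_m^{-1/3}(5/\eta)^{4/3}$. If $m\ge3$, then for every $\eta\in(0,c/2]$ it exceeds $(c/(2\eta))^{4/3}$ for some such problem on a ten-dimensional Hadamard manifold. Here $c$ is the constant of Theorem 3.3.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, apply Theorem 3.4 with $N=\lfloor(c/(2\eta))^{4/3}\rfloor$. Then $E_n\ge E_N\ge\eta$ for all $n\le N$. ∎

By Proposition 3.2, the barycentric version of the scheme stops within $1+\sqrt2/\eta$ iterations on the same problems. The extra factor $\eta^{-1/3}$ is thus caused by using nested two-point combinations in place of the barycenter.

### 4.2. Three Euclidean examples

In each example $\Gamma=\{0\}$ and $|v_1|=1$.

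**Example 4.2.** *The exponent $1$ in Proposition 3.2 is optimal.* Let $X=\mathbb R$ and $g_j(x)=x^2/(2\mu N)$ for all $j$. Then $Tx=\big(1-\frac{1-\gamma_0}{N+1}\big)x$, and so $E_N\ge\frac{1-\gamma_0}{e(N+1)}$.

**Example 4.3.** *Theorem 3.1 fails for general monotone vector fields.* This is the known rotation example; see [11]. Let $X=\mathbb C$, and replace each $\partial g_j$ by the monotone field $x\mapsto\mathrm ix/(\mu\sqrt N)$. Then $T$ is multiplication by $(\sqrt N+\mathrm i\gamma_0)/(\sqrt N+\mathrm i)$. Hence $E_N\ge(1-\gamma_0)/\sqrt{e(N+1)}$.

**Example 4.4.** *Theorem 3.1 fails for variable weights, even if they are bounded away from zero.* Let $C_1,C_2$ be lines through $0$ in $\mathbb R^2$ at an acute angle $\varphi$ with $\sin^2\varphi=1/(N+1)$. Alternate the maps $T_+$ and $T_-$ with weights $(\frac12,\frac13,\frac16)$ and $(\frac12,\frac16,\frac13)$.

An orbit starting in an acute sector between the lines stays there, and it satisfies $|v_{n+1}|\ge\cos^2\varphi\,|v_n|$. Since $T_\pm$ are nonexpansive,

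$$E_N+E_{N+1}\ge|T_+v_N-T_-v_N|=\frac{\sin\varphi}6\,|v_N|\ge\frac1{6e\sqrt{N+1}}.$$

## 5. Conclusions

For $m$ convex functions with a common minimizer and constant weights, the worst-case step length of the one step scheme over complete CAT(0) spaces has order $1/n$ if $m\le2$, and order $n^{-3/4}$ if $m\ge3$. The second order is already forced by three convex sets in ten-dimensional Hadamard manifolds. These manifolds depend on the number of iterations, and we have imposed no uniform lower bound on their curvature. The optimal rate under such a bound, and the optimal rate of the scheme for countably many functions in [16, Corollary 4.2], are not determined here.
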